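\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bN{\mathbb{N}}
\def\cT{\mathcal{T}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cI{\mathcal{I}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{A converse to the 20/60/20 rule for normal margins and noisy benchmarks, with an omnibus test of the Gaussian copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The conditional covariances of a multivariate normal vector agree on the three cells of the 20/60/20 split of any linear benchmark. Recent Gaussian copula tests rely on this rule, yet in every dimension $k\geq 2$ some non-Gaussian copulas satisfy it exactly. We show that independent Gaussian noise eliminates all of them. If a vector has normal margins and is not jointly normal, then the single scalar equation behind the test of Wo\'zny et al.\ fails for almost every pair of noisy portfolios. Their statistic, computed for one randomly drawn pair, is therefore consistent against every fixed non-Gaussian copula, and a rank version allows unknown continuous margins. Without noise, for vectors with a density and normal margins, the equation for all portfolios forces approximate normality once the dimension is large. The noisy converse also holds for every polynomial identity in finitely many quantiles and truncated moments that is sensitive to kurtosis and to infinitely many even and odd Hermite modes. The proofs rest on a rigidity theorem for cumulants under normal margins, with a sharp density threshold $1/4$.
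\end{abstract}

\begin{keyword}
20/60/20 rule \sep conditional covariance \sep Gaussian copula \sep characterisation of normality \sep omnibus test \sep cumulants \sep gap series
\end{keyword}
\end{frontmatter}

\section{Introduction}

Split a multivariate normal population into three groups according to a linear benchmark, in proportions close to 20/60/20. The three conditional covariance matrices are then equal, whatever the parameters and the benchmark. This is the \emph{20/60/20 rule} of \citet{JP16}. Its elliptical version is studied in \citet{JP17}, and \citet{BJP26} show that, for Gaussian vectors, two broad classes of dispersion measures admit no other balanced three-group split. The rule was turned into a univariate normality test by \citet{JeP21} and into a Gaussian copula test by \citet{W24}. The latter test takes the margins to be normal and checks one scalar equation: the two tail covariances of a pair must add up to twice the central covariance. It is easy to interpret and performs well in simulations.

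These tests use the rule as a necessary condition. To know what such a test can detect, one needs a converse, that is, an answer to the question whether the equilibrium implies a Gaussian copula. The closest result we know is due to \citet{JP20}, who recover a law, up to a shift, from its conditional variances for \emph{all} quantile splits and all benchmarks. The test uses one split, and compares the three covariances only with each other. In fact, the literal converse is false in every dimension $k\geq2$, see Proposition~\ref{pr:blind}.

In this paper we prove that the converse becomes true when independent Gaussian noise is added. The main result is Theorem~\ref{th:main}. It says that a vector with normal margins is jointly normal if and only if the scalar equilibrium equation holds for a set of noisy portfolio pairs of positive measure. No regularity of the copula is assumed. Since the noise can be simulated, the statistic of \citet{W24} becomes an omnibus test in any dimension, with the same formula and, for known margins, the same null limit (Theorem~\ref{th:test}). In large dimensions diversification supplies the noise, which gives an approximate converse without any perturbation for vectors with a density (Theorem~\ref{th:large}).

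The mechanism is not special to conditional covariances. Theorem~\ref{th:cell} gives the same conclusion for every identity between finitely many quantiles and truncated moments that meets a first-order sensitivity condition. One example is the normal Value-at-Risk formula at the single level $99\%$. The common source is Theorem~\ref{th:rigid}: under normal margins, if the fourth cumulants vanish and sufficiently many cumulants are polynomials in the lower ones, then the vector is Gaussian. The polynomials may be arbitrary, and we determine the sharp density of orders that may be left unconstrained.

Omnibus normality tests of other kinds are well known, see \citet{HZ90}. The use of analyticity to replace a continuum of conditions by one random condition goes back to \citet{B90} and \citet{SW98}. Random projections were applied to Gaussianity by \citet{C07} and \citet{C09}. In those works the continuum of conditions is known to be complete by Fourier or Cram\'er--Wold type uniqueness. Here completeness is the whole difficulty. The conditions are nonlinear in the law, the quantile levels are fixed, and the equilibrium equation has no first-order sensitivity to any odd perturbation of the normal density. Our argument uses a classical gap theorem for entire functions \citep{M52,E57,AB71}, and its last step is related to the description of diagonal Hermite expansions by \citet{SB67}.

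Section~\ref{S:prelim} fixes the notation and shows why the literal converse fails. Section~\ref{S:converse} states the converse theorems and Section~\ref{S:test} the resulting tests. Section~\ref{S:cell} treats other identities and the rigidity theorem. The proofs, with the auxiliary lemmas, are collected in~\ref{S:app}.

\section{Preliminaries}\label{S:prelim}

Throughout, $X=(X_1,\ldots,X_k)$ is a random vector with \emph{standard normal margins}. Any vector with continuous margins $F_i$ is brought to this form by the maps $\Phi^{-1}\circ F_i$. Its copula is Gaussian exactly when $X$ is multivariate normal, possibly with a singular correlation matrix. We then call $X$ \emph{Gaussian}. A \emph{portfolio} is a variable $\langle\alpha,X\rangle$ with $\alpha\in\bR^k$. The symbols $G,G_1,G_2$ denote standard normal variables independent of $X$, with $G_1$ and $G_2$ independent of each other.

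We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\mathsf W_2$ for the quadratic Wasserstein distance, and $H_j$ for the Hermite polynomials defined by $H_j\phi=(-1)^j\phi^{(j)}$. They satisfy $H_{j+1}(x)=xH_j(x)-jH_{j-1}(x)$. The letter $C$ denotes constants that may change from line to line.

\subsection{Conditional covariances and the 20/60/20 rule}

Let $c\approx0.8485$ be the positive solution of $c\,\Phi(-c)=\phi(c)(1-2\Phi(-c))$, and put
\begin{equation}\label{eq:c}
q:=\Phi(-c)\approx0.198,\qquad p:=1-2q,\qquad\text{so that}\qquad \phi(c)/q=c/p.
\end{equation}
A \emph{benchmark} $Y$ with a continuous distribution function $F_Y$ defines three cells
\[
A_1:=\{F_Y(Y)\leq q\},\qquad A_2:=\{q<F_Y(Y)\leq1-q\},\qquad A_3:=\{F_Y(Y)>1-q\}.
\]
For square integrable $U$ and $V$ we set
\[
\Delta_Y[U,V]:=\cov[U,V\mid A_1]-2\cov[U,V\mid A_2]+\cov[U,V\mid A_3].
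\]

\begin{theorem}[\citealp{JP16}]\label{th:rule}
If $(U,V,Y)$ is multivariate normal and $\Var[Y]>0$, then $\cov[U,V\mid A_i]$ does not depend on $i$. In particular, $\Delta_Y[U,V]=0$.
\end{theorem}

\subsection{Copulas that the rule does not detect}

\begin{proposition}\label{pr:blind}
For every $k\geq2$ there is a non-Gaussian $X$, with standard normal margins and a smooth positive density, whose three conditional covariance matrices coincide for every non-zero portfolio benchmark.
\end{proposition}

\begin{proof}
Take a smooth $h\not\equiv0$ supported in $\{|x|\leq c/(2\sqrt k)\}$ with $\int x^ih(x)\,dx=0$ for $i=0,1,2$. For small $\eta>0$, the function $\prod_i\phi(x_i)+\eta\prod_ih(x_i)$ is a positive density with standard normal margins. The perturbation is supported inside every slab $\{|\langle\alpha,x\rangle|<c|\alpha|\}$ and annihilates polynomials of degree at most two. It therefore changes neither the cells nor the first two conditional moments.
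\end{proof}

\section{The 20/60/20 equilibrium as a characterisation of Gaussian dependence}\label{S:converse}

Let $\Theta:=\bR^k\times\bR^k\times(0,\infty)^2$. For $\theta=(\alpha,\beta,s_1,s_2)\in\Theta$, consider the \emph{noisy pair}
\begin{equation}\label{eq:Z}
Z_1:=\langle\alpha,X\rangle+s_1G_1,\qquad Z_2:=\langle\beta,X\rangle+s_2G_2,
\end{equation}
with benchmark $Z_1+Z_2$. Writing $r_i(\theta):=\cov[Z_1,Z_2\mid A_i]$, we define
\[
\cT:=r_1-2r_2+r_3,\qquad \cL:=r_1-r_2,\qquad \cR:=r_3-r_2.
\]
These are the population quantities behind the statistics $T_n$, $L_n$ and $R_n$ of \citet{W24}. We can now state the main result.

\begin{theorem}[Converse to the 20/60/20 rule]\label{th:main}
Let $X$ have standard normal margins. If $X$ is Gaussian, then $\cT$ vanishes on $\Theta$. If $X$ is not Gaussian, then $\cT(\theta)\neq0$ for all $\theta$ outside a relatively closed subset of $\Theta$ of Lebesgue measure zero. The same holds for $\cL$ and for $\cR$.
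\end{theorem}

For $k=2$, the vectors $\alpha$ and $\beta$ can be taken arbitrarily close to the coordinate vectors, and $s_1,s_2$ arbitrarily small. Thus an arbitrarily small random perturbation of the original pair suffices.

\begin{remark}[Asymmetric alternatives]\label{rem:odd}
The function $\cT$ is the same for $X$ and $-X$. If a centred normal density is multiplied by $1+\eta h$ with $h$ odd, then $\cT$ is an even function of $\eta$. Hence Theorem~\ref{th:main} cannot be proved by linearising $\cT$. Instead, we factorise the equilibrium equation and show that each factor is sensitive to asymmetry, see Proposition~\ref{pr:key}.
\end{remark}

By Proposition~\ref{pr:blind}, the noise cannot be omitted in a fixed dimension. The next result shows that the obstruction disappears as the dimension grows, uniformly over portfolios of bounded gross exposure.

\begin{theorem}[Converse without noise in large dimensions]\label{th:large}
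For every $\varepsilon>0$ there are $\delta>0$ and $k_0\in\bN$ with the following property. Let $k\geq k_0$, let $X$ have standard normal margins and a density on $\bR^k$, and assume that
\begin{equation}\label{eq:approx}
|\Delta_Y[U,V]|\leq\delta\,\|U\|_2\|V\|_2\qquad\text{for all portfolios $U$, $V$ and $Y\neq0$}.
\end{equation}
Then every $Y=\langle\alpha,X\rangle$ with $\sum_i|\alpha_i|\leq1$ satisfies $\mathsf W_2\big(Y,N(0,\Var[Y])\big)\leq\varepsilon$.
\end{theorem}

Letting $\varepsilon\to0$ and recalling Theorem~\ref{th:rule}, we obtain an exact statement.

\begin{corollary}
Let $X_1,X_2,\ldots$ be standard normal variables such that each $(X_1,\ldots,X_k)$ has a density. The sequence is Gaussian if and only if $\Delta_Y[U,V]=0$ for all finite linear combinations $U$, $V$ and $Y\neq0$ of its terms.
\end{corollary}

\section{Omnibus goodness-of-fit testing based on one noisy pair}\label{S:test}

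Order a bivariate sample of size $n$ by the sum of its coordinates, and cut it after positions $\lfloor nq\rfloor$ and $\lfloor n(1-q)\rfloor$. Let $\hat r_1,\hat r_2,\hat r_3$ be the sample covariances of the three blocks. With loading factor $(1,1)$, the statistic of \citet{W24} is
\[
T_n:=\sqrt n\,(\hat r_1-2\hat r_2+\hat r_3)/\hat\tau,
\]
where $\hat\tau$ is an explicit function of the sample covariance matrix, continuous and positive on non-singular matrices. The statistics $L_n$ and $R_n$ are formed in the same way from $\hat r_1-\hat r_2$ and $\hat r_3-\hat r_2$. By Theorem~4 of that paper, each of the three converges in law to $N(0,1)$ for i.i.d.\ non-degenerate bivariate normal data.

Suppose that we observe $n$ i.i.d.\ vectors in $\bR^k$ with continuous margins, and fix $\theta\in\Theta$. If the margins are known, we transform them to standard normal ones, form the pairs \eqref{eq:Z} with independently simulated noise, and compute $T_n$.

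If the margins are unknown, we replace each entry by its normal score $\Phi^{-1}(\mathrm{rank}/(n+1))$, with ranks taken within coordinates. We then form the pairs in the same way and put $\hat\cT_n:=\hat r_1-2\hat r_2+\hat r_3$. Under a Gaussian copula, the law of $\hat\cT_n$ depends only on $n$, $\theta$ and the correlation matrix. For $\gamma\in(0,1)$, let $t_{n,\gamma}$ be the supremum, over all correlation matrices, of the $(1-\gamma)$-quantile of $|\hat\cT_n|$.

\begin{theorem}[Omnibus consistency]\label{th:test}
Let $k$ be fixed.
\begin{enumerate}[(i)]
\item If the copula is Gaussian, then for every $\theta$ the statistics $T_n$, $L_n$, $R_n$ converge in law to $N(0,1)$, and $\bP[|\hat\cT_n|>t_{n,\gamma}]\leq\gamma$ for every $n\geq6$.
\item If the copula is not Gaussian, then for almost every $\theta$ we have $|T_n|,|L_n|,|R_n|\to\infty$ almost surely, and $\bP[|\hat\cT_n|>t_{n,\gamma}]\to1$.
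\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
The exceptional set of parameters depends on the copula, so $\theta$ should be drawn from a density, independently of the data. Theorem~\ref{th:test} concerns fixed alternatives and makes no claim about finite-sample power. The constants in Theorem~\ref{th:large} come from a compactness argument and are not explicit.
\end{remark}

\section{Other quantile-based identities and rigidity of normal margins}\label{S:cell}

\subsection{Cell statistics}

Fix levels $0<q_1<\ldots<q_m<1$ and $d\in\bN$. Let $W$ have finite moments and a positive continuous density. Denote by $f$ the density of $(W-\bE W)/\sqrt{\Var[W]}$ and by $x_r$ its $q_r$-quantile. A \emph{cell statistic} $\Psi(W)$ is a fixed real polynomial in the quantities
\begin{equation}\label{eq:data}
x_r,\qquad f(x_r),\qquad \int_{-\infty}^{x_r}y^if(y)\,dy,\qquad\int_\bR y^if(y)\,dy\qquad(1\leq r\leq m,\ 1\leq i\leq d),
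\end{equation}
which vanishes when $W$ is normal. We also write it as $\Psi[f]$. This expression still makes sense for $f=\phi\,(1+\sum_{i=3}^j\eta_iH_i)$ with small $\eta_i$, if $x_r$ is taken to be the solution of $\int_{-\infty}^xf=q_r$ near $\Phi^{-1}(q_r)$. The \emph{sensitivities} of $\Psi$ are
\[
D_j:=\frac{d}{d\eta}\Big|_{\eta=0}\Psi[\phi\,(1+\eta H_j)],\qquad j\geq3.
\]
Up to normalisation, they are the Hermite coefficients of the influence function of $\Psi$ at the normal law.

\begin{theorem}[Cell statistics characterise the Gaussian copula]\label{th:cell}
Let $\Psi$ be a cell statistic with $D_4\neq0$, and assume that $D_j\neq0$ for infinitely many even $j$ and for infinitely many odd $j$. If $X$ has standard normal margins and is not Gaussian, then $\Psi(\langle\alpha,X\rangle+G)\neq0$ for almost every $\alpha\in\bR^k$.
\end{theorem}

\begin{corollary}[Value-at-Risk and Expected Shortfall]\label{cor:var}
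Let $X$ have standard normal margins, let $Y=\langle\alpha,X\rangle+G$, and fix $\gamma\in(0,1)$ and $z=\Phi^{-1}(\gamma)$. Then $X$ is Gaussian if either of the following holds for a set of $\alpha$ of positive measure:
\begin{enumerate}[(i)]
\item $F_Y^{-1}(\gamma)=z\sqrt{\Var[Y]}$, where $z\notin\{0,\pm\sqrt3\}$;
\item $\bE[Y\mid Y>F_Y^{-1}(\gamma)]=\phi(z)\sqrt{\Var[Y]}/(1-\gamma)$, where $z\notin\{0,\pm1\}$.
\end{enumerate}
\end{corollary}

\subsection{Cumulants under normal margins}

Let $\kappa_j(Y)$ be the $j$th cumulant of $Y$. We call an order $j\geq3$ \emph{reducible} for $X$ if there are constants $a_{j_1,\ldots,j_r}$ such that
\begin{equation}\label{eq:red}
\kappa_j(Y)=\sum a_{j_1,\ldots,j_r}\,\kappa_{j_1}(Y)\cdots\kappa_{j_r}(Y)\qquad\text{for every portfolio }Y,
\end{equation}
where the sum is over $r\geq2$ and $j_1,\ldots,j_r\geq3$ with $j_1+\ldots+j_r=j$. For $j\leq5$ the sum is empty, so \eqref{eq:red} says that $\kappa_j$ vanishes. Let $\cI(X)$ be the set of orders $j\geq3$ that are not reducible. The lower logarithmic density of $S\subset\bN$ is
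\[
\underline d(S):=\liminf_{R\to\infty}\frac1{\log R}\sum_{j\in S,\ 1\leq j\leq R}\frac1j.
\]
It does not exceed the upper natural density of $S$.

\begin{theorem}[Rigidity of normal margins]\label{th:rigid}
Let $X$ have standard normal margins. If
\[
4\notin\cI(X),\qquad\underline d\big(\cI(X)\cap2\bN\big)<\tfrac14,\qquad\underline d\big(\cI(X)\cap(2\bN+1)\big)<\tfrac14,
\]
then $X$ is Gaussian. The first condition cannot be dropped and the constant $1/4$ cannot be increased. Namely, there are non-Gaussian pairs with standard normal margins such that
\begin{enumerate}[(a)]
\item $\cI(X)=\{4\}$;
\item $\cI(X)\subset2\bN\setminus\{4\}$ has upper density at most $1/4+\varepsilon$, for any given $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the theorem of Marcinkiewicz]
By \citet{M39}, a law with finitely many non-zero cumulants is normal. Reducibility is much weaker than vanishing, and it gives no such conclusion without normal margins. For instance, any single variable with finite moments, $\kappa_4=0$ and $\kappa_5\kappa_6\neq0$ is reducible at order $4$ and at all orders $j\geq20$.
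\end{remark}

\appendix

\section{Auxiliary results and proofs}\label{S:app}

We first prove Theorem~\ref{th:rigid}, then Theorem~\ref{th:cell}, and then Theorem~\ref{th:main}. Theorems~\ref{th:large} and~\ref{th:test} come last.

\subsection{Rigidity of normal margins}

The first lemma is a version of the classical gap theorems of \citet{M52} and \citet{E57}. We include a proof.

\begin{lemma}\label{l:gap}
Let $f$ be entire, with $|f(z)|\leq Ce^{C|z|^2}$ on $\mathbb C$ and $|f(x)|\leq C(1+|x|)^l$ on $\bR$ for some $l\in\bN$. Let $S:=\{i:f^{(i)}(0)\neq0\}$. If the even and the odd part of $S$ both have lower logarithmic density less than $1/4$, then $f$ is a polynomial of degree at most $l$.
\end{lemma}

\begin{proof}
Write the even part of $f$ as $g(z^2)$, or the odd part as $zg(z^2)$. It suffices to show that in both cases $g$ is a polynomial. Delete the Taylor terms of $g$ of degree at most $l$, and write what remains as $g(w)=\sum_{n\in\Lambda}g_nw^n$, with $g_n\neq0$. Then $\underline d(\Lambda)<1/2$, $|g(w)|\leq Ce^{C|w|}$, and $|g(x)|\leq Cx^l$ for $x\geq1$. We show that $g\equiv0$.

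The Mellin transform $M(s):=\int_0^\infty g(x)x^{-s-1}dx$ converges for $l<\re s<l+1$ and is bounded on the line $\re s=s_0:=l+1/2$. For every $R\geq1$,
\[
M(s)=\sum_{n\in\Lambda}\frac{g_nR^{n-s}}{n-s}+\int_R^\infty g(x)x^{-s-1}dx .
\]
This continues $M$ meromorphically to $\re s>l$, with simple poles at the points of $\Lambda$. Cauchy's estimates on $|w|=2R$ give $\sum|g_n|R^n\leq Ce^{CR}$. If $R$ is an integer, the circle $|s-s_0|=R$ has distance at least $1/2$ from the integers. Hence
\begin{equation}\label{eq:mellin}
\log|M(s_0+Re^{\mathrm i\vartheta})|\leq-R\log R\,\cos\vartheta+CR,\qquad|\vartheta|\leq\pi/2 .
\end{equation}

Suppose that $M\not\equiv0$. Apply Carleman's formula for meromorphic functions \citep[Chapter~1]{GO08} in the half-plane $\re s\geq s_0$, and drop the non-negative contribution of the zeros. This gives
\begin{align*}
-\sum_{n\in\Lambda,\ n<s_0+R}\Big(\frac1{n-s_0}-\frac{n-s_0}{R^2}\Big)
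&\leq\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|M(s_0+Re^{\mathrm i\vartheta})|\cos\vartheta\,d\vartheta\\
&\quad+\frac1{2\pi}\int_1^R\Big(\frac1{y^2}-\frac1{R^2}\Big)\log|M(s_0+\mathrm iy)M(s_0-\mathrm iy)|\,dy+O(1).
\end{align*}
By \eqref{eq:mellin}, the first term on the right is at most $-\frac12\log R+C$. The second is bounded above. Thus $\sum_{n\in\Lambda,\,n\leq R}1/n\geq\frac12\log R-C$ for all large $R$, which contradicts $\underline d(\Lambda)<1/2$. So $M\equiv0$. In particular $M$ has no poles, and $\Lambda$ is empty.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{th:rigid}}]
It is enough to treat $k=2$. Indeed, suppose that $(X_1,\ldots,X_{k-1})$ is Gaussian. Any of its non-zero portfolios, once normalised, forms with $X_k$ a pair with standard normal margins that inherits the relations \eqref{eq:red}. The case $k=2$ then shows that every portfolio of $X$ is normal.

So let $k=2$, and let $\kappa_{i,l}:=\partial_\lambda^i\partial_\nu^l\log\bE e^{\lambda X_1+\nu X_2}|_{\lambda=\nu=0}$. Then
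\begin{equation}\label{eq:forms}
\kappa_j(\lambda X_1+\nu X_2)=\sum_{i+l=j}\binom jl\kappa_{i,l}\lambda^i\nu^l,\qquad\text{and}\qquad\kappa_{j,0}=\kappa_{0,j}=0\quad\text{for }j\geq3.
\end{equation}

\emph{Step 1: tilted cumulants.} For real $\lambda$, let $\bP_\lambda$ be the probability measure with density $e^{\lambda X_1-\lambda^2/2}$ with respect to $\bP$. The moments of $X_2$ under $\bP_\lambda$ are $m_i(\lambda):=\bE[X_2^ie^{\lambda X_1-\lambda^2/2}]$. They extend to entire functions, and the Cauchy--Schwarz inequality gives $|m_i(\lambda)|\leq C_ie^{|\lambda|^2/2}$ on $\mathbb C$. For real $\lambda$, use H\"older's inequality with exponent $s=2+\lambda^2$ and the Gaussian bound $\|X_2^i\|_s\leq(is)^{i/2}$. We get
\begin{equation}\label{eq:tilt}
\bE_\lambda|X_2|^i\leq(is)^{i/2}\exp\Big(\frac{\lambda^2}{2(s-1)}\Big)\leq C_i(1+|\lambda|)^i .
\end{equation}
The $l$th cumulant $K_l(\lambda)$ of $X_2$ under $\bP_\lambda$ is a linear combination of products $m_{i_1}\cdots m_{i_r}$ with $i_1+\ldots+i_r=l$. So it is entire and satisfies both growth conditions of Lemma~\ref{l:gap}. For $l\geq1$ its Taylor series is $K_l(\lambda)=\sum_i\kappa_{i,l}\lambda^i/i!$.

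\emph{Step 2: only diagonal cumulants survive.} We prove by induction on $l\geq1$ that $\kappa_{i,l}=0$ for all $i>l$. Let $i>l$ be such that $j=i+l$ is reducible, and compare the coefficients of $\lambda^i\nu^l$ in \eqref{eq:red}. By \eqref{eq:forms}, $\kappa_{i,l}$ is a linear combination of products $\kappa_{i_1,l_1}\cdots\kappa_{i_r,l_r}$ with
\[
r\geq2,\qquad l_1,\ldots,l_r\geq1,\qquad l_1+\ldots+l_r=l,\qquad i_1+\ldots+i_r=i.
\]
For $l=1$ there are no such products. For $l>1$, every $l_s$ is less than $l$, and $i_s>l_s$ for some $s$, so each product vanishes by the induction hypothesis. Hence $\kappa_{i,l}=0$.

Thus the non-zero Taylor coefficients of $K_l$ have indices in $\{0,\ldots,l\}\cup(\cI(X)-l)$. By Lemma~\ref{l:gap}, $K_l$ is a polynomial of degree at most $l$, which completes the induction. Exchanging $X_1$ and $X_2$, we conclude that $\kappa_{i,l}=0$ whenever $i\neq l$ and $i+l\geq3$.

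\emph{Step 3: the diagonal.} Since $4$ is reducible, $\kappa_{2,2}=0$. With $\rho:=\kappa_{1,1}$ we therefore have
\[
K_1(\lambda)=\rho\lambda,\qquad K_2(\lambda)=1,\qquad K_l(\lambda)=\kappa_{l,l}\lambda^l/l!\quad(l\geq3).
\]
Under $\bP_\lambda$, the variable $V=X_2/\lambda-\rho$ has second moment $\lambda^{-2}$. By \eqref{eq:tilt}, each of its moments is bounded for $\lambda\geq1$. Since $(\bE_\lambda|V|^i)^2\leq\bE_\lambda V^2\cdot\bE_\lambda V^{2i-2}$, all its moments tend to zero as $\lambda\to\infty$, and so do its cumulants. For $l\geq3$ its $l$th cumulant is the constant $\kappa_{l,l}/l!$, which must then be zero. All cumulants of order at least three vanish, so $X$ is Gaussian.

\emph{Example (a).} Mix with equal weights the standard bivariate normal laws with correlations $\pm\rho$, where $0<\rho<1$. The cumulant generating function is $(\lambda^2+\nu^2)/2+\log\cosh(\rho\lambda\nu)$. So $\kappa_4=12\rho^2\lambda^2\nu^2$, each $\kappa_{4n}$ is a constant multiple of $\kappa_4^n$, and all other cumulants of order at least three vanish.

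\emph{Example (b).} Let $N\geq1$ and $\zeta:=e^{2\pi\mathrm i/(4N+1)}$. The real sequences of the form $b(n)=\sum_{|s|\leq N}a_s\zeta^{sn}$ form a space of dimension $2N+1$. Choose a non-zero one with $b(0)=\ldots=b(2N-1)=0$. Put $w_s:=r\zeta^s$ and $z_s:=w_s/(1-2w_s)$. Since $\re\zeta^s>0$ for $|s|\leq N$, we have $\re z_s>0$ when $r>0$ is small. For small $\eta>0$ the function
\[
\phi(x)\phi(y)\Big(1+\eta\,xy\,\re\sum_{|s|\leq N}a_s(1+2z_s)^3e^{-z_s(x^2+y^2)}\Big)
\]
is then a positive density. Its margins are standard normal, because the perturbation is odd in each variable. From $\int xe^{-zx^2}\phi(x-\lambda)\,dx=\lambda(1+2z)^{-3/2}e^{-z\lambda^2/(1+2z)}$ we obtain
\begin{equation}\label{eq:ex}
\bE e^{\lambda X_1+\nu X_2-(\lambda^2+\nu^2)/2}=1+\eta\lambda\nu\sum_{n\geq0}b(n)\frac{(-r)^n(\lambda^2+\nu^2)^n}{n!}.
\end{equation}
As $b(0)=0$, the pair is uncorrelated. As $b\not\equiv0$, it is not Gaussian. Near the origin the left side of \eqref{eq:ex} equals $\exp\sum_{j\geq3}\kappa_j(\lambda X_1+\nu X_2)/j!$. Hence $j$ is reducible whenever \eqref{eq:ex} has no terms of degree $j$, that is, $\cI(X)\subset\{2n+2:b(n)\neq0\}$. This set omits $4$. Since $b$ has period $4N+1$, its density is at most $(2N+1)/(8N+2)$, which tends to $1/4$.
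\end{proof}

\subsection{Cell statistics}

We use two standard facts about real-analytic functions on a connected open set. Such a function vanishes identically if its zero set has positive measure. A product of two such functions vanishes identically only if one factor does.

\begin{lemma}\label{l:an}
Let $Y=\langle\alpha,X\rangle+tG$. For every polynomial $P$, the function $\bE[P(X,G);\,Y\leq y]$ is real-analytic in $(\alpha,t,y)\in\bR^k\times(0,\infty)\times\bR$. Consequently, the quantiles of $Y$ at fixed levels, the density of $Y$ at these quantiles, and the conditional moments of $(X,G)$ on the cells they determine are real-analytic in $(\alpha,t)$.
\end{lemma}

\begin{proof}
Expand $P$ in Hermite polynomials of $G$ and integrate over $G$. We obtain a finite sum of terms $\bE[\tilde P(X)\Phi^{(n)}(\xi)]$, where $\tilde P$ is a polynomial and $\xi=(y-\langle\alpha,X\rangle)/t$. On $\mathbb C$ we have $|\Phi^{(n)}(\xi)|\leq C(1+|\xi|)^{n+1}e^{(\im\xi)^2/2}$. If the parameters lie in a small complex $\delta$-neighbourhood of a real point, then $|\im\xi|\leq C\delta(1+|X|)$. By H\"older's inequality, $\bE e^{\eta|X|^2}<\infty$ for $\eta<1/(2k)$. So for small $\delta$ the integrands have an integrable majorant, and the expectations are holomorphic. The density of $Y$ is positive, so the remaining claims follow from the analytic implicit function theorem.
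\end{proof}

The next lemma is a Gram--Charlier expansion in the signal-to-noise ratio.

\begin{lemma}\label{l:exp}
Let $\Psi$ be a cell statistic such that $\Psi(\langle\alpha,X\rangle+G)=0$ for all $\alpha$. Then every $j\geq3$ with $D_j\neq0$ is reducible for $X$.
\end{lemma}

\begin{proof}
Fix a portfolio $Y$ with variance $\sigma^2$ and cumulants $\kappa_i$, and define $h_i$ by
\[
1+\sum_{i\geq3}h_iz^i=\bE e^{zY-\sigma^2z^2/2}=\exp\sum_{i\geq3}\kappa_iz^i/i!\qquad\text{for small }z.
\]
For small $\varepsilon$, the variable $W_\varepsilon:=\varepsilon Y+\sqrt{1-\sigma^2\varepsilon^2}\,G$ is standardised, and $\Psi(W_\varepsilon)=0$ by assumption. Its characteristic function $e^{-(1-\sigma^2\varepsilon^2)\xi^2/2}\,\bE e^{\mathrm i\varepsilon\xi Y}$ depends smoothly on $\varepsilon$ as an element of the Schwartz space. By Fourier inversion, its density equals
\[
\phi\,\Big(1+\sum_{i=3}^jh_i\varepsilon^iH_i\Big)+O(|\varepsilon|^{j+1})
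\]
in that space. The remainder changes each quantity in \eqref{eq:data} by $O(|\varepsilon|^{j+1})$. Put $\psi(\eta_3,\ldots,\eta_j):=\Psi[\phi(1+\sum_i\eta_iH_i)]$. This function is smooth near the origin and does not depend on $Y$, and we have shown that
\[
\psi(h_3\varepsilon^3,\ldots,h_j\varepsilon^j)=O(|\varepsilon|^{j+1}).
\]
The coefficient of $\varepsilon^j$ on the left is thus zero. It equals $D_jh_j$ plus a fixed linear combination of products $h_{j_1}\cdots h_{j_r}$ with $r\geq2$ and $j_1+\ldots+j_r=j$. Each $h_i$ is $\kappa_i/i!$ plus a fixed linear combination of the analogous products of cumulants of total order $i$. Substituting and dividing by $D_j/j!$ gives \eqref{eq:red}.
\end{proof}

\begin{lemma}\label{l:herm}
Let $0\leq z_1<\ldots<z_m$, let $j$ run through the large integers of one parity, and let
\[
d_j:=\sum_{r=1}^m\sum_{i=0}^{N}\gamma_{r,i}H_{j-i}(z_r)
\]
with fixed real coefficients. Assume that $\gamma_{r,i}\neq0$ for some pair $(r,i)$ such that $z_r>0$ or $j-i$ is even. Then $\{j:d_j=0\}$ has density zero.
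\end{lemma}

\begin{proof}
For fixed real $z$, the classical asymptotic formula \citep[Section~8.22]{S75} reads
\[
H_n(z)=\omega_ne^{z^2/4}\big(\cos(z\sqrt n-n\pi/2)+O(n^{-1/2})\big),\qquad\omega_n:=2^{n/2}\Gamma\big(\tfrac{n+1}2\big)/\sqrt\pi,
\]
and $\omega_{n-1}/\omega_n=O(n^{-1/2})$. Discard the terms with $z_r=0$ and $j-i$ odd, which vanish. Let $i$ be the least index for which a non-zero coefficient remains. Then
\[
d_j/\omega_{j-i}=\pm P(\sqrt j)+O(j^{-1/2}),
\]
where $P(x)=\sum_r\gamma_{r,i}e^{z_r^2/4}\cos(z_rx)$ if $j-i$ is even, with sines in place of cosines otherwise. In both cases $P\not\equiv0$.

Translation changes only the phases in $P$. So the translates of $P$ lie in a compact family of non-zero trigonometric sums, each with finitely many zeros in $[0,1]$. By compactness,
\begin{equation}\label{eq:small}
\sup_n\operatorname{Leb}\{x\in[n,n+1]:|P(x)|\leq\eta\}\to0\qquad\text{as }\eta\to0 .
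\end{equation}
Suppose that $d_j=0$ and $n^2\leq j<(n+1)^2$. Since $P$ is Lipschitz, $|P|\leq C/n$ on the interval $[\sqrt j,\sqrt{j+1}]\subset[n,n+1]$, whose length is at least $1/(2n+2)$. By \eqref{eq:small} there are $o(n)$ such $j$. Summing over $n$ proves the claim.
\end{proof}

We now compute the first variations of the quantities \eqref{eq:data}. Let $\delta$ denote the derivative at $\phi$ in the direction $H_j\phi$, and let $z_r=\Phi^{-1}(q_r)$. Since $H_j\phi=-(H_{j-1}\phi)'$, the distribution function has variation $-H_{j-1}\phi$. Therefore
\begin{equation}\label{eq:var}
\begin{gathered}
\delta x_r=H_{j-1}(z_r),\qquad\delta[f(x_r)]=\phi(z_r)\big(H_j(z_r)-z_rH_{j-1}(z_r)\big),\\
\delta\int_{-\infty}^{x_r}y^if(y)\,dy=i\int_{-\infty}^{z_r}y^{i-1}H_{j-1}(y)\phi(y)\,dy .
\end{gathered}
\end{equation}
For $i=1$ the last expression is $-H_{j-2}(z_r)\phi(z_r)$.

\begin{proof}[{\bf Proof of Theorem~\ref{th:cell}}]
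Suppose that $\Psi(\langle\alpha,X\rangle+G)$ vanishes on a set of positive measure. By Lemma~\ref{l:an} it vanishes everywhere. By Lemma~\ref{l:exp}, $\cI(X)\subset\{j:D_j=0\}$, and in particular $4\notin\cI(X)$.

For $j>d$, the full moments in \eqref{eq:data} have zero variation. Repeated integration by parts in \eqref{eq:var} then shows that $D_j$ is a linear combination of the numbers $H_{j-i}(z_r)$, $0\leq i\leq d+1$, with coefficients independent of $j$. Fix the parity of $j$. Using $H_n(-z)=(-1)^nH_n(z)$, we can write $D_j$ in the form considered in Lemma~\ref{l:herm}. The hypothesis of that lemma holds, since otherwise $D_j$ would vanish for all large $j$ of this parity. Hence $\cI(X)$ has density zero, and $X$ is Gaussian by Theorem~\ref{th:rigid}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:var}}]
By \eqref{eq:var}, the sensitivities are non-zero constant multiples of $H_{j-1}(z)$ in case (i) and of $H_{j-2}(z)$ in case (ii). Since $H_3(z)=z^3-3z$ and $H_2(z)=z^2-1$, we have $D_4\neq0$. As $z\neq0$, Lemma~\ref{l:herm} gives the other hypotheses of Theorem~\ref{th:cell}.
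\end{proof}

\subsection{The equilibrium equation}

The next proposition contains the factorisation announced in Remark~\ref{rem:odd}.

\begin{proposition}\label{pr:key}
Let $X$ have standard normal margins. Assume that $\Delta_Y[G,Y]=\Delta_Y[G,G]=0$ for every benchmark $Y=\langle\alpha,X\rangle+tG$ with $\alpha\in\bR^k$ and $t>0$. Then $X$ is Gaussian.
\end{proposition}

\begin{proof}
Let $F$ and $f$ be the distribution function and density of $Y$. Put
\[
a:=F^{-1}(q),\qquad b:=F^{-1}(1-q),\qquad u:=f(a),\qquad v:=f(b),\qquad\mu_i:=\bE[Y\mid A_i].
\]
By Lemma~\ref{l:an}, these are real-analytic functions of $(\alpha,t)$. A dot denotes $\partial_t$.

\emph{Step 1: the two equations.} Gaussian integration by parts, conditionally on $X$, gives
\[
\bE[G;Y\leq y]=-tf(y),\qquad\bE[GY;Y\leq y]=tF(y)-tyf(y),\qquad\bE[G^2;Y\leq y]=F(y)+t^2f'(y).
\]
The heat equation $\dot F=tf'$ and the relation $F(a)=q$ give $tf'(a)=-u\dot a$. Likewise $tf'(b)=-v\dot b$. Differentiating $\bE[Y;Y\leq a]=qa-\bE(a-Y)_+$, the analogous identity at $b$, and $\bE Y=0$, we get $\dot\mu_i=\bE[G\mid A_i]$. It follows that
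\begin{align*}
\cov[G,Y\mid A_1]&=t-\frac{tu(a-\mu_1)}q,&\Var[G\mid A_1]&=1-\frac{tu(\dot a-\dot\mu_1)}q,\\
\cov[G,Y\mid A_2]&=t+\frac{tu(a-\mu_2)-tv(b-\mu_2)}p,&\Var[G\mid A_2]&=1+\frac{tu(\dot a-\dot\mu_2)-tv(\dot b-\dot\mu_2)}p,\\
\cov[G,Y\mid A_3]&=t+\frac{tv(b-\mu_3)}q,&\Var[G\mid A_3]&=1+\frac{tv(\dot b-\dot\mu_3)}q .
\end{align*}
Define
\[
B_-:=\frac{a-\mu_1}q+\frac{2(a-\mu_2)}p,\qquad B_+:=\frac{\mu_3-b}q+\frac{2(\mu_2-b)}p .
\]
Then $\Delta_Y[G,Y]=-t(uB_-+vB_+)$ and $\Delta_Y[G,G]=-t(u\dot B_-+v\dot B_+)$.

\emph{Step 2: factorisation.} With $w:=u/v$, the assumptions read $B_+=-wB_-$ and $\dot B_+=-w\dot B_-$. Differentiating the first identity and comparing with the second gives
\[
\dot w\,B_-\equiv0\qquad\text{on }\bR^k\times(0,\infty).
\]
By analyticity, one factor vanishes identically. If $B_-\equiv0$, then $B_+\equiv0$. If $\dot w\equiv0$, then $w\equiv1$, because $w(\alpha,t)=w(\alpha/t,1)\to w(0,1)=1$ as $t\to\infty$. In that case $u\equiv v$ and $B_-+B_+\equiv0$.

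Each of these identities is preserved when $Y$ is standardised. Hence at least one of the cell statistics
\[
\Psi_1:=B_+,\qquad\Psi_2:=B_-+B_++v-u,
\]
evaluated at the standardised variable, vanishes at $\langle\alpha,X\rangle+G$ for all $\alpha$. Both vanish at the normal law by \eqref{eq:c}.

\emph{Step 3: sensitivities.} In this step all Hermite polynomials are evaluated at $c$. From \eqref{eq:var},
\[
\delta b=H_{j-1},\qquad\delta\mu_3=\frac{\phi(c)}qH_{j-2},\qquad\delta\mu_2=\big((-1)^j-1\big)\frac{\phi(c)}pH_{j-2},\qquad\delta v=\phi(c)(H_j-cH_{j-1}).
\]
By reflection, $\delta u=(-1)^j\delta v$ and $\delta B_-=(-1)^j\delta B_+$. Using \eqref{eq:c} and $1/q+2/p=1/(pq)$, we find
\[
\delta B_+=\frac{cH_{j-2}-H_{j-1}}{pq}+2\big((-1)^j-1\big)\frac{\phi(c)}{p^2}H_{j-2}.
\]
The sensitivities of $\Psi_1$ are $\delta B_+$. Those of $\Psi_2$ are $2\,\delta B_+$ for even $j$ and $2\,\delta v$ for odd $j$. In each parity class these are non-trivial combinations of the form in Lemma~\ref{l:herm}, so they are non-zero infinitely often. For $j=4$ we have $\delta B_+=2c/(pq)\neq0$. Thus Theorem~\ref{th:cell} applies to both $\Psi_1$ and $\Psi_2$, and $X$ is Gaussian.
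\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{th:main}}]
If $X$ is Gaussian, then so is $(Z_1,Z_2)$, and Theorem~\ref{th:rule} applies.

For general $X$, put $t:=(s_1^2+s_2^2)^{1/2}$, $G:=(s_1G_1+s_2G_2)/t$ and $G':=(s_2G_1-s_1G_2)/t$. Then $X$, $G$ and $G'$ are independent, and
\[
Z_1=\langle\alpha,X\rangle+\frac{s_1^2}tG+\frac{s_1s_2}tG',\qquad Z_2=\langle\beta,X\rangle+\frac{s_2^2}tG-\frac{s_1s_2}tG'.
\]
The benchmark is $Y=\langle\alpha+\beta,X\rangle+tG$, which does not involve $G'$. Hence
\begin{equation}\label{eq:ri}
r_i(\theta)=\cov\Big[\langle\alpha,X\rangle+\frac{s_1^2}tG,\ \langle\beta,X\rangle+\frac{s_2^2}tG\ \Big|\ A_i\Big]-\frac{s_1^2s_2^2}{t^2}.
\end{equation}
By Lemma~\ref{l:an}, the functions $\cT$, $\cL$ and $\cR$ are real-analytic on $\Theta$. It remains to show that $X$ is Gaussian if one of them vanishes identically.

The noise is symmetric, and a change of sign of the pair exchanges $A_1$ and $A_3$. So $\cR(\alpha,\beta,s_1,s_2)=\cL(-\alpha,-\beta,s_1,s_2)$. If $\cL$ or $\cR$ vanishes identically, then both do, and so does $\cT=\cL+\cR$.

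Assume therefore that $\cT\equiv0$. Take $\beta=0$ and put $x:=s_2^2/t$. By \eqref{eq:ri},
\[
0=\cT(\theta)=\Delta_Y[Y-xG,xG]=x\,\Delta_Y[G,Y]-x^2\Delta_Y[G,G].
\]
For fixed $\alpha$ and $t$, the law of $(X,G,Y)$ is fixed, while $x$ takes all values in $(0,t)$. Both coefficients vanish, and Proposition~\ref{pr:key} shows that $X$ is Gaussian.
\end{proof}

\subsection{Large dimensions and consistency of the tests}

\begin{lemma}\label{l:cont}
Let $(U_n,V_n,Y_n)\to(U,V,Y)$ in $\mathsf W_2$, where $F_Y$ is continuous. Let $a_n\to a$ and $b_n\to b$, with $0\leq a<b\leq1$. Then
\[
\cov[U_n,V_n\mid a_n<F_{Y_n}(Y_n)\leq b_n]\to\cov[U,V\mid a<F_Y(Y)\leq b].
\]
\end{lemma}

\begin{proof}
Realise the convergence almost surely and in $L^2$. Since $F_{Y_n}\to F_Y$ uniformly, $F_{Y_n}(Y_n)$ converges almost surely to the uniform variable $F_Y(Y)$. So the indicators of the conditioning events converge almost surely, and the claim follows.
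\end{proof}

For any square integrable $W$, possibly with atoms, let $v_1(W),v_2(W),v_3(W)$ be the variances of its quantile function under the uniform laws on $(0,q)$, $(q,1-q)$ and $(1-q,1)$. If $F_W$ is continuous, then $\Delta_W[W,W]=v_1-2v_2+v_3$. The next proof uses the familiar sign-change argument for normal scale mixtures, cf.\ \citet{EO78}.

\begin{lemma}\label{l:mix}
Let $S\geq0$ be square integrable and independent of $G$. Then $v_1(SG)=v_3(SG)\geq v_2(SG)$, with equality only if $S$ is constant.
\end{lemma}

\begin{proof}
The first equality follows from symmetry. We may assume that $\bP[S>0]>0$. The distribution function $F$ of $SG$ is then strictly increasing, and $Q:=F^{-1}\circ\Phi$ is continuous and odd.

We claim that $Q(x)/x$ is non-decreasing for $x>0$. Fix $s>0$ and let $g(y):=F(y)-\Phi(y/s)$ for $y>0$. Then $g(0+)\geq0$, $g(\infty)=0$, and
\[
\frac{s\,g'(y)}{\phi(y/s)}=\bE\Big[\frac sS\,e^{-y^2(S^{-2}-s^{-2})/2};\,S>0\Big]-1
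\]
is convex in $y^2$. So $g'$ cannot take the signs $-,+,-$ in this order. Consequently, $g(y_0)<0$ implies $g\leq0$ on $[y_0,\infty)$. In other words, $Q(x_0)>sx_0$ implies $Q(x)\geq sx$ for all $x\geq x_0$. This proves the claim.

Put $\tau:=Q(c)/c$. Then $|Q(x)|\leq\tau|x|$ for $|x|\leq c$, while $Q(x)-\tau x$ is non-decreasing on $[c,\infty)$. Non-decreasing functions of one variable are non-negatively correlated, so by Theorem~\ref{th:rule},
\[
v_2(SG)\leq\tau^2\Var\big[G\,\big|\,|G|<c\big]=\tau^2\Var[G\mid G>c]\leq\Var[Q(G)\mid G>c]=v_3(SG).
\]
Equality forces $Q(x)=\tau x$ on $[0,c]$, and $Q(x)-\tau x$ to be constant, hence zero, on $[c,\infty)$. Then $\bE e^{-\xi^2S^2/2}=e^{-\xi^2\tau^2/2}$ for all real $\xi$, so $S=\tau$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{th:large}}]
Suppose that the claim fails for some $\varepsilon$. Then there are vectors $X^{(n)}$ of dimensions $k_n\to\infty$ which satisfy the assumptions with $\delta_n\to0$ and violate the conclusion.

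\emph{Step 1: reduction to finitely many coordinates.} We use Maurey's sampling argument. A portfolio with $\sum|\alpha_i|\leq1$ is the mean of a random element of $\{0,\pm X_1,\ldots,\pm X_k\}\subset L^2$. So it lies within $m^{-1/2}$ of an average of $m$ such elements. The distance $\mathsf W_2(Y,N(0,\Var[Y]))$ is $2$-Lipschitz on centred variables in $L^2$. Fix $m\geq16/\varepsilon^2$. Along a subsequence, we obtain one vector $\beta\in\{0,\pm1/m\}^m$ and $m$-tuples $V_n$ of coordinates of $X^{(n)}$ such that this distance is at least $\varepsilon/2$ for $\langle\beta,V_n\rangle$. Along a further subsequence, $V_n\to V$ in law, and hence in $\mathsf W_2$, as the margins are fixed. The limit $V$ has standard normal margins and is not Gaussian.

\emph{Step 2: a diversified portfolio.} This step is the random projection argument of \citet{Su78} and \citet{DF84}. Let $\xi_n$ be a linear image of $X^{(n)}$ in $\bR^{k_n}$ with identity covariance, and let $S_n:=|\xi_n|/\sqrt{k_n}$. Since $\bE S_n^2=1$, we may assume that $(V_n,S_n)\to(V,S)$ in law, where $\bE S^2\leq1$. For an independent $g\sim N(0,I/k_n)$, put
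\[
\chi_n(g;x,y):=\bE\big[e^{\mathrm i\langle x,V_n\rangle+\mathrm iy\langle g,\xi_n\rangle}\,\big|\,g\big].
\]
Its mean is $\bE e^{\mathrm i\langle x,V_n\rangle-y^2S_n^2/2}$. This converges to the characteristic function $\chi(x,y)$ of $(V,SG)$, where $G$ is independent of $(V,S)$. With $\xi_n'$ an independent copy of $\xi_n$, its variance is at most
\[
\bE\Big|e^{-y^2|\xi_n-\xi_n'|^2/(2k_n)}-e^{-y^2(|\xi_n|^2+|\xi_n'|^2)/(2k_n)}\Big|\leq\frac{y^2}{k_n}\bE|\langle\xi_n,\xi_n'\rangle|\leq\frac{y^2}{\sqrt{k_n}}.
\]
Also $|g|\to1$ in probability. By Markov's inequality there are deterministic $g_n$ with $|g_n|\to1$ such that $\chi_n(g_n;\cdot)\to\chi$ in $L^2$ of a Gaussian weight on $\bR^{m+1}$. Along a subsequence the convergence holds almost everywhere, which implies weak convergence. So the portfolios $N_n:=\langle g_n,\xi_n\rangle$ satisfy $\bE N_n^2\to1$ and $(V_n,N_n)\to(V,SG)$ in law.

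\emph{Step 3: $S=1$.} The quantile functions of $N_n$ converge almost everywhere to that of $SG$. They are bounded in $L^2(0,1)$ and uniformly bounded on $[q,1-q]$. Hence their means on the three intervals converge, and so does their second moment on the central one. The total second moment tends to $1$, while $\bE(SG)^2=\bE S^2$. By \eqref{eq:approx},
\[
0=\lim_n\Delta_{N_n}[N_n,N_n]=(v_1-2v_2+v_3)(SG)+\frac{1-\bE S^2}q .
\]
By Lemma~\ref{l:mix}, both terms are non-negative. So both vanish, and $S=1$ almost surely.

\emph{Step 4: conclusion.} Now $(V_n,N_n)\to(V,G)$ in law and the second moments converge, so the convergence holds in $\mathsf W_2$. For $\alpha\in\bR^m$ and $t>0$, the portfolio $\langle\alpha,V_n\rangle+tN_n$ is non-zero for large $n$. Using it as the benchmark in \eqref{eq:approx} and applying Lemma~\ref{l:cont}, we get $\Delta_Y[G,Y]=\Delta_Y[G,G]=0$ for $Y=\langle\alpha,V\rangle+tG$. By Proposition~\ref{pr:key}, $V$ is Gaussian. This contradicts Step~1.
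\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{th:test}}]
Under a Gaussian copula, the noisy pairs built with the true margins are i.i.d.\ and non-degenerate bivariate normal. The limit laws in (i) are then those of \citet[Theorem~4]{W24}. The bound on the level holds by the definition of $t_{n,\gamma}$.

For (ii), take $\theta$ such that $\cT(\theta)\cL(\theta)\cR(\theta)\neq0$. By Theorem~\ref{th:main}, almost every $\theta$ qualifies. The empirical law of the noisy pairs converges almost surely in $\mathsf W_2$ to the law of $(Z_1,Z_2)$, and the noise excludes ties in the benchmark. By Lemma~\ref{l:cont}, $\hat r_i\to r_i(\theta)$ almost surely. The normalising statistics have finite limits, so $|T_n|,|L_n|,|R_n|\to\infty$.

For the rank test, consider one coordinate. The mean squared difference between the normal scores and the exactly transformed observations is the squared $\mathsf W_2$ distance between their empirical laws, because the two lists are ordered alike. Both laws converge to $N(0,1)$ in $\mathsf W_2$. So this difference tends to zero in probability, and its distribution does not depend on the copula. Lemma~\ref{l:cont} then gives $\hat\cT_n\to\cT(\theta)\neq0$ in probability.

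It remains to show that $t_{n,\gamma}\to0$. Otherwise, along a subsequence there are correlation matrices $\Sigma_n\to\Sigma$ under which $\hat\cT_n$ does not tend to zero in probability. Realise the observations as $\Sigma_n^{1/2}\xi_i$, with one i.i.d.\ standard normal sequence $(\xi_i)$. By the previous paragraph, the empirical law of the noisy pairs built from normal scores converges in $\mathsf W_2$, in probability, to a non-degenerate bivariate normal law. Lemma~\ref{l:cont} and Theorem~\ref{th:rule} give $\hat\cT_n\to0$ in probability, a contradiction.
\end{proof}

\end{document}
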